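# Sum-of-Squares Approximations to Robust Semidefinite Programs along a Single Lattice Path

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sparse sum-of-squares approximations to robust semidefinite programs take their monomials from a rectilinear Steiner arborescence, and they converge when the parameter region is divided. This paper asks whether one can leave the region undivided and grow the arborescence instead. We attach to it a single lattice path, which follows a ray with rationally independent coordinates and contributes one monomial per degree. Suppose that the region is a box of dimension at least two in the open positive orthant. We prove that the resulting approximations converge for all strictly feasible problems if and only if the ray violates a Brjuno condition. The same criterion decides whether the monomials of the path span a dense space of continuous functions. The convergent directions form a residual set of measure zero. No rate of convergence is obtained.**

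## I. Introduction

A robust semidefinite program (robust SDP) requires a linear matrix inequality to hold for all values of a parameter $\theta\in\mathbb R^p$ in a given region. For polynomial dependence on $\theta$, it can be approximated by ordinary SDPs through sum-of-squares (SOS) certificates. There are two standard ways to drive the error to zero. One raises the degree $N$ of the certificates [4], [5], which takes on the order of $N^p$ monomials. The other fixes the monomials and divides the region [2].

Jennawasin [1] made the second scheme sparse, using an idea of Oishi and Isaka [3]. The monomials in [1] are indexed by a rectilinear Steiner arborescence, that is, a tree of monotone lattice paths joining the origin to the exponents of the data. This suggests a question about the first scheme. *If the region is never divided, how thin can a growing arborescence be while the approximations still converge?* The thinnest candidate adds one infinite branch to a finite tree.

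We show that one branch can suffice in every dimension, and we determine when it does for branches that follow a ray. Let the region be a box in the open positive orthant, with $p\ge2$, and let the direction $\omega$ of the ray have rationally independent entries. Convergence for all strictly feasible problems is then equivalent to the divergence of a series that measures how well $\omega$ is approximated by rational directions. For $p=2$, this is the Brjuno criterion known from small-divisor problems in dynamics [13], [14]. When the series converges, even a tube of arbitrary fixed width around the ray leaves a positive error on a bilinear problem. The same holds for finitely many such tubes.

Other convergent sparse hierarchies separate the variables into groups [6]–[8] or split the Gram matrices into blocks [9]. When the data couple all parameters, they still involve on the order of $N^p$ monomials at degree $N$. We know of no earlier Positivstellensatz for arbitrary positive data on a multidimensional box that uses only $O(N)$ monomials of degree at most $N$.

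The closest analytic work concerns the multivariate Müntz problem [10]–[12]. In particular, Hellerstein [10] constructed exponent sequences of linear growth whose monomials span $L^s$ spaces on the cube. Density alone does not give an SOS certificate, which is an exact identity. Our main step is therefore a density theorem for positive functionals that are not known to come from measures. It also yields an exact Müntz criterion for lattice paths along rays, which appears to be new.

Section II recalls the sparse approximation and defines the series. Section III states and proves the results. Section IV gives examples, and Section V concludes.

We write $e_i$ for the unit vectors of $\mathbb R^p$ and $\mathbf 1$ for their sum. The norm on $\mathbb R^p$ is the maximum norm. For $V\subseteq\mathbb Z^p$, the real span of the monomials $\theta^\alpha$, $\alpha\in V$, is $\mathcal P(V)$. The relations $\succeq O$ and $\succ O$ denote positive semidefiniteness and positive definiteness.

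## II. Preliminaries

### A. A robust SDP and its sparse SOS approximation

Consider the problem
$$
\text{minimize } c^{\mathrm T}x\quad\text{subject to } F(x,\theta)\succeq O,\quad\forall\theta\in\Theta=\prod_{i=1}^p[a_i,b_i].\tag{1}
$$
The symmetric $m\times m$ matrix $F$ is affine in $x$ and polynomial in $\theta$. Its *support* $S$ is the set of exponents of $\theta$ that occur in it. The optimal value is denoted by $v_{\rm opt}$. The problem is *strictly feasible* if $F(x,\cdot)\succ O$ on $\Theta$ for some $x$.

We call a finite or infinite set $V\subseteq\mathbb Z_+^p$ an *arborescence* if $0\in V$ and every nonzero $\alpha\in V$ has a predecessor $\alpha-e_i\in V$. Put
$$
\tilde V=V\cup\bigcup_i(V+e_i),\qquad g_i=(\theta_i-a_i)(b_i-\theta_i).
$$
Let $\mathcal Q(V)$ be the cone of matrices
$$
S_0+\sum_{i=1}^p g_iS_i,\tag{2}
$$
where each $S_i$ is a finite sum of terms $ff^{\mathrm T}$. We require $f\in\mathcal P(\tilde V)^m$ for $i=0$ and $f\in\mathcal P(V)^m$ for $i\ge1$.

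For finite $V$, let $P(V)$ be the SDP that minimizes $c^{\mathrm T}x$ subject to $F(x,\cdot)\in\mathcal Q(V)$. This is the approximate problem of [1] with the trivial division. Clearly $\inf P(V)\ge v_{\rm opt}$.

### B. Rational approximation of a direction

The *height* of $\alpha\in\mathbb R^p$ is $\tau(\alpha)=\sum_i\alpha_i$. A *direction* is a vector $\omega\ge0$ with $\tau(\omega)=1$ and $\omega\notin\mathbb Q^p$. It is *totally irrational* if its entries are linearly independent over $\mathbb Q$.

The *deviation* of $\alpha$ is $\delta(\alpha)=\alpha-\tau(\alpha)\omega$. It lies in the hyperplane $E=\{\tau=0\}$. A *tube* around $\omega$ is a set $\{\alpha\in\mathbb Z_+^p:\|\delta(\alpha)\|\le W\}$. For $t\ge1$, define
$$
\Psi(t)=\max_{\beta\in\mathbb Z^p,\ 1\le\tau(\beta)\le t}\frac1{\|\delta(\beta)\|},
\qquad
B(\omega)=\sum_{j\ge0}\frac{\log\Psi(2^j)}{2^j}.\tag{3}
$$
Let $\beta(t)$ be a maximizer of least height, with ties broken lexicographically, and let $q(t)$ be its height. The entries of $\beta(t)$ have no common divisor. We have $\Psi>1$, and Dirichlet's approximation theorem gives
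$$
\Psi(t)\ge t^{1/(p-1)}/p.\tag{4}
$$

For $p=2$, let $q_n$ be the continued-fraction denominators of $\omega_1$. Then $q_{n+1}\le\Psi(t)\le2q_{n+1}$ for $q_n\le t<q_{n+1}$. In this case $B(\omega)<\infty$ is the classical Brjuno condition $\sum_nq_n^{-1}\log q_{n+1}<\infty$.

## III. The Proposed Approach

### A. Constructing the approximate problems

For a totally irrational direction $\omega$, define
$$
\Gamma=\{\lfloor t\omega\rfloor:t\ge0\},\qquad\Gamma_N=\{\alpha\in\Gamma:\tau(\alpha)\le N\},
$$
where the floor is taken entrywise. No two entries jump at the same $t>0$. Hence $\Gamma$ is a monotone lattice path with exactly one vertex of each height.

Given a finite arborescence $V_S\supseteq S$, we use the problems $P(V_N)$ with
$$
V_N=V_S\cup\Gamma_N.
$$
Their bases satisfy $|V_N|\le|V_S|+N$ and $|\tilde V_N|\le(p+1)|V_N|$.

The path has a second description. The set $\mathcal O=-\delta((0,1)^p)$ is a bounded open convex neighborhood of $0$ in $E$. A lattice point $\alpha$ has $\delta(\alpha)\in\mathcal O$ exactly when $t\omega-\alpha\in(0,1)^p$ for some $t$. Since $\lfloor t\omega\rfloor$ stays at each vertex for a time interval of positive length,
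$$
\Gamma=\{\alpha\in\mathbb Z^p:\delta(\alpha)\in\mathcal O,\ \tau(\alpha)\ge0\}.\tag{5}
$$
By Kronecker's theorem, the deviations of the lattice points of nonnegative height are dense in $E$. In particular, $\delta(\Gamma)$ is dense in $\mathcal O$. For $J\subseteq\mathcal O$, we write $\Gamma^J=\{\alpha\in\Gamma:\delta(\alpha)\in J\}$.

### B. A criterion for asymptotic exactness

The following assumption is in force from now on.

**Assumption 1:** $p\ge2$, and $0<a_i<b_i$ for all $i$.

**Theorem 1:** For a totally irrational direction $\omega$, the following are equivalent.

(a) $B(\omega)=\infty$.

(b) For every strictly feasible problem (1) on $\Theta$ and every finite arborescence $V_S\supseteq S$, we have $\inf P(V_N)\to v_{\rm opt}$ as $N\to\infty$.

(c) $\mathcal P(\Gamma)$ is dense in $C(\Theta)$.

When convergence fails, it already fails for the problem
$$
\text{minimize } x\quad\text{subject to } x+(\theta_1-a_1)(\theta_2-a_2)\ge0,\quad\forall\theta\in\Theta,\tag{6}
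$$
whose optimal value is $0$.

**Theorem 2:** Let $\Lambda$ be a finite union of tubes around directions with finite $B$. There is $\varepsilon_0>0$ such that, for problem (6), $\inf P(V)\ge\varepsilon_0$ for every finite arborescence $V\subseteq\Lambda$.

**Remark 1:** The totally irrational directions satisfying (a) form a residual subset of the simplex. Indeed, for each $n$, the condition that $\|\delta(\beta)\|<e^{-\tau(\beta)}$ for some lattice point of height at least $n$ is open and dense. If it holds for all $n$, infinitely many terms of $B$ exceed $1/2$. On the other hand, $\Psi$ grows at most polynomially for almost every direction, by the Borel–Cantelli lemma. It also does so for every algebraic direction, by Liouville's inequality. All these directions have finite $B$.

**Remark 2:** Any box can be translated into the open positive orthant. The translation may enlarge $S$, but it affects only the finite part $V_S$ of the construction.

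### C. Proof of convergence

In this subsection, $\omega$ is totally irrational and $B(\omega)=\infty$. Rescaling $\theta$ preserves spans of monomials, so we assume that all $b_i\le1$. We begin with two auxiliary lemmas.

**Lemma 1:** There is an infinite sequence of lattice vectors $\beta$, with increasing heights $q=\tau(\beta)$ and with $Q=1/\|\delta(\beta)\|$, such that
$$
Q\ge q^8,\qquad q'\ge Q/2,\qquad\sum\frac{\log Q}{q}=\infty.
$$
Here $q'$ is the height of the next term.

*Proof:* The terms of $B$ with $\Psi(2^j)<2^{8j}$ have a finite sum. Take the distinct vectors $\beta(2^j)$ for the remaining $j$. Each satisfies $Q\ge q^8$ and accounts for at most $2q^{-1}\log Q$ of the series, which proves the divergence.

Consecutive vectors $\beta,\beta'$ satisfy $q<q'$ and $Q<Q'$, so they are not parallel. Thus $q'\beta-q\beta'=q'\delta(\beta)-q\delta(\beta')$ is a nonzero integer vector. Its norm is at most $2q'/Q$. ■

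**Lemma 2:** Let $0<\mu<1$ and $\varepsilon>0$. There is a finite sum $\phi(t)=\sum_s\phi_se^{st}$, over rational $s\in(1-\mu,1+\mu)$, such that
$$
(1-\phi(t))^2\le\varepsilon\,(e^{-2\mu t}+e^{2(1+\mu)t}),\quad\forall t\in\mathbb R.
$$

*Proof:* Put $w(t)=1/(e^{-\mu t}+e^{(1+\mu)t})$. For a finite signed measure $\nu$, the function $s\mapsto\int e^{st}w\,d\nu$ is holomorphic on $-\mu<\operatorname{Re}s<1+\mu$. If it vanishes at the stated rationals, it vanishes at $0$. By the Hahn–Banach theorem in $C_0(\mathbb R)$, the function $w$ is a uniform limit of functions $w\phi$. ■

The next lemma is the main step.

**Lemma 3:** Let $0<a\le1$. Let $\ell$ be a linear functional on Laurent polynomials with $\ell(1)\le1$ and
$$
0\le a^2\ell(f^2)\le\ell(\theta_i^2f^2)\le\ell(f^2),\quad\forall f\in\mathcal P(\Gamma),\ i=1,\dots,p.\tag{7}
$$
For every $\gamma\in\Gamma$, nonempty open $J\subseteq\mathcal O$, and $\varepsilon>0$, there is $f\in\mathcal P(\Gamma^J)$ with $\ell((\theta^\gamma-f)^2)\le3\varepsilon$.

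The idea is as follows. A vector $\beta$ from Lemma 1 can be added to an exponent many times with almost no change in its deviation. Polynomials in $\theta^\beta$ can therefore cut off a layer on which $\log\theta^\omega$ varies by about $q^{-1}\log Q$. Lemma 2 gives an approximation on each layer, and divergence of the series lets the layers exhaust the mass of $\ell$. Since $\ell$ need not be given by a measure, each inequality must be certified by squares.

*Proof:*

*Step 1: A doubling inequality.* Fix $z_0\in J$ and $w\in(0,1)$ with $\delta(\gamma),z_0\in w\mathcal O$. Put
$$
w'=(1+2w)/3,\qquad K_0=w\overline{\mathcal O},\qquad K_1=w'\overline{\mathcal O}.
$$
Since $2w'-1<w$, some $s\in(0,1)$ satisfies $sw'<w$ and $(2-s)w'<1$. For $z\in K_1$, we then have $(2-s)z\in\mathcal O$ and $2z-(2-s)z\in w\mathcal O$. By density and compactness, there is $h\ge1$ such that each $z\in K_1$ admits $\eta\in\Gamma_h$ with $2z-\delta(\eta)\in K_0$.

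Every lattice point $\alpha_0$ with $\delta(\alpha_0)\in K_1$ therefore has an *orbit*
$$
\alpha_{t+1}=2\alpha_t-\eta_t,\qquad\eta_t\in\Gamma_h,\qquad\delta(\alpha_{t+1})\in K_0.
$$
Its heights satisfy $2\tau(\alpha_t)-h\le\tau(\alpha_{t+1})\le2\tau(\alpha_t)$. They increase to $+\infty$ if $\tau(\alpha_0)>h$, and decrease to $-\infty$ if $\tau(\alpha_0)<0$.

Let $\xi$ be a positive multiple of the vector $\theta$. If a functional $\lambda$ is nonnegative on the squares $(\xi^{\eta_j}-\xi^{\alpha_{j+1}})^2$ for $j<t$, then
$$
\lambda(\xi^{2\alpha_0})\le\max\Big\{\max_{\eta\in\Gamma_h}\lambda(\xi^{2\eta}),\ \lambda(\xi^{2\alpha_t})\Big\}.\tag{8}
$$
This is the midpoint argument familiar from Reznick's mediated sets [16].

Fix $\gamma'\in\Gamma$ with $\delta(\gamma')\in K_0$ and height $h'>\max\{h,\tau(\gamma)\}$. Choose $\kappa>0$ and then define $A$ by
$$
2a^{-2h'}e^{2h-2\kappa}\le\varepsilon,\qquad A=2e^{2(\kappa+1)h}.
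$$

*Step 2: The local approximation.* Choose a rational $\mu\in(0,1)$ such that $\delta(\gamma)+s(z_0-\delta(\gamma))$ lies in $w\mathcal O$ for $-\mu\le s\le1+\mu$, and in $J$ for $|s-1|\le\mu$. Take $\phi$ from Lemma 2 with accuracy $\varepsilon/(120A)$. Let $D$ be a positive even integer for which $D\mu$ and all the numbers $Ds$, with $s$ an exponent of $\phi$, are even integers.

Choose $\zeta\in\mathbb Z^p$ such that $D\delta(\zeta)$ is close enough to $z_0-\delta(\gamma)$ to replace it in the two inclusions above. Set
$$
\gamma_-=\gamma-D\mu\zeta,\qquad\gamma_+=\gamma+D(1+\mu)\zeta,\qquad T=\max\{h',|\tau(\gamma_-)|,|\tau(\gamma_+)|\}.
$$
For $\xi=e^u\theta$ with $u\ge0$, define
$$
\varphi[\xi]=\theta^\gamma\Big(1-\sum_s\phi_s\xi^{Ds\zeta}\Big).
$$
A nonnegative Laurent polynomial in one real variable is a sum of squares. Apply this to Lemma 2 with $e^t=y^D$, and substitute $y=\xi^\zeta$. Since $\xi^{2\gamma}-\theta^{2\gamma}$ is a nonnegative multiple of $\theta^{2\gamma}$, it follows that
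$$
\frac{\varepsilon}{120A}\,(\xi^{2\gamma_-}+\xi^{2\gamma_+})-\varphi[\xi]^2\tag{9}
$$
is a sum of squares of Laurent polynomials with exponents on the segment $[\gamma_-,\gamma_+]$. These exponents have deviations in $K_0$ and heights in $[-T,T]$.

*Step 3: The layers.* For each vector in Lemma 1, put
$$
M=\lfloor\min\{Q^{1/8},e^{q/(4T)}\}\rfloor,\qquad\sigma=\frac{\log M}{8q}.
$$
Then $\sigma\le1$ and $\sum\sigma=\infty$. For large $q$, we also have $M\ge q$ and $qM\le Q^{1/4}$.

Take consecutive vectors of the sequence, numbered $\beta_1,\dots,\beta_r$ in order of *decreasing* height, with $\kappa\le\sum_k\sigma_k\le\kappa+1$. We can make $q_r$ arbitrarily large. All estimates below hold once $q_r$ exceeds a threshold that depends only on the data of Steps 1 and 2. Constants $C$ depend only on those data, and not on $r$.

With the convention $q_0=\infty$, Lemma 1 gives
$$
\sum_{j\ge k}q_jM_j\le3q_{k-1}^{1/4}.\tag{10}
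$$
Call $\sum_kj_k\beta_k$ a *shift* if the $j_k$ are integers with $|j_k|\le4M_k$. Its deviation has norm at most $\sum_k4Q_k^{-7/8}$, which is arbitrarily small. We may thus assume that adding the deviation of a shift

- moves $K_0$ into $K_1$,
- moves $K_1\cup\delta(\Gamma_{h'})$ into $\mathcal O$, and
- keeps $\delta(\gamma+Ds\zeta)$ in $J$ for every exponent $s$ of $\phi$.

Define the rescaled vectors $\xi_k=e^{\sigma_1+\dots+\sigma_{k-1}}\theta$ for $k\le r+1$. For $k\le r$, put
$$
X_k=\tfrac14\xi_k^{2\beta_k},\qquad G_k=(1-X_k)^{2M_k},\qquad\bar G_k=1-G_k+X_k^{2M_k},
$$
and define the functionals
$$
\ell_1=\ell,\qquad\ell_{k+1}(f)=\ell_k(G_kf),\qquad\bar\ell_k(f)=\ell_k(\bar G_kf).
$$
We sometimes drop the index $k$ from $X,G,M,q,\beta$. The three polynomials
$$
\frac{\bar G}{X},\qquad\frac{2MX+X^{2M}-\bar G}{X},\qquad\frac1{2M}+X^{2M+1}-XG\tag{11}
$$
are nonnegative for $X\ge0$. For the second, this is Bernoulli's inequality. For the other two, use $G\le1$ and $XG\le1/(2M)$ on $[0,1]$, and $G\le X^{2M}$ on $[1,\infty)$. Each is therefore a sum of squares of polynomials in $\xi_k^{\beta_k}$.

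Every use below of the nonnegativity of $\ell_k$ or $\bar\ell_k$ on a square reduces to inequalities $\ell(f^2)\ge0$. The exponents of these $f$ have nonnegative height, and they differ by shifts from points with deviation in $K_1\cup\delta(\Gamma_{h'})$. They belong to $\Gamma$ by (5), so (7) applies. In the case of $\bar\ell_k$, the factor $X_k$ of $\bar G_k$ allows the polynomial being squared to have heights down to $-q_k$.

Let $\lambda$ be any $\ell_k$ or $\bar\ell_k$. Applying (7) along the path $\Gamma_{h'}$ gives
$$
a^{2h'}\lambda(1)\le\lambda(\theta^{2\eta})\le\lambda(1)\quad(\eta\in\Gamma_{h'}),
\qquad
\lambda(\xi_j^{2\eta})\le\tfrac A2\lambda(1)\quad(\eta\in\Gamma_h).\tag{12}
$$
The second estimate follows from the first and holds for all $j\le r+1$.

*Step 4: Each layer lowers the growth of the moments.* We claim that, for $k=1,\dots,r+1$,
$$
\ell_k(1)+\sum_{j<k}\bar\ell_j(1)\le1+A\sum_{j<k}16^{-M_j}\le2,\tag{13}
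$$
$$
\ell_k(\xi_k^{2\alpha})\le A\quad\text{if }\delta(\alpha)\in K_1,\ 0\le\tau(\alpha)\le q_{k-1}.\tag{14}
$$
For $k=1$, both follow from (7) and $\ell(1)\le1$. Assume them for some $k\le r$. By (10), all heights used at this level are at most $q_{k-1}$.

We have $G+\bar G=1+X^{2M}$, and (14) gives $\ell_k(X^{2M})\le16^{-M}A$. This proves (13) for $k+1$.

Next let $\delta(\alpha)\in K_0$ and $q\le\tau(\alpha)\le2q$. Use the third polynomial in (11), and apply (14) at $\alpha-\beta$ and $\alpha+2M\beta$. This gives
$$
\ell_{k+1}(\xi_k^{2\alpha})=4\,\ell_k\big(XG\,\xi_k^{2(\alpha-\beta)}\big)\le\frac{2A}M+16^{-M}A\le\frac{3A}M.
$$
Replacing $\xi_k$ by $\xi_{k+1}$ multiplies the left side by at most $e^{4q\sigma_k}=\sqrt M$. Hence $\ell_{k+1}(\xi_{k+1}^{2\alpha})\le A$ for these $\alpha$. The same bound holds for $\alpha\in\Gamma_h$, by (12) and (13).

If $\delta(\alpha)\in K_1$ and $h<\tau(\alpha)\le q$, follow the orbit of $\alpha$ to the first $t\ge1$ with $\tau(\alpha_t)\ge q$. Then $\tau(\alpha_t)\le2q$, and (8) proves (14) for $k+1$.

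*Step 5: The error on the layers.* Suppose that $\delta(\alpha)\in K_0$ and $|\tau(\alpha)|\le q_k$. Use the second polynomial in (11), and apply (14) at $\alpha+\beta$ and $\alpha+2M\beta$. This gives
$$
\bar\ell_k(\xi_k^{2\alpha})\le\tfrac M2A+16^{-M}A\le MA.
$$
For $\alpha_0\in\{\gamma_-,\gamma_+\}$, we deduce that
$$
\bar\ell_k(\xi_k^{2\alpha_0})\le28A\,\bar\ell_k(1)+8Ae^{-q_k/(4T)}.\tag{15}
$$
If $0\le\tau(\alpha_0)\le h$, this follows from (12). Otherwise, follow the orbit to the first $t$ with $|\tau(\alpha_t)|\ge q/4$. Then $|\tau(\alpha_t)|\le q/2+h\le q$. Apply (8) with $\xi=e^{-1/T}\xi_k$ if the heights are positive, and with $\xi=e^{1/T}\xi_k$ if they are negative. In both cases,
$$
\bar\ell_k(\xi_k^{2\alpha_0})\le e^2\max\big\{\tfrac12e^2A\,\bar\ell_k(1),\ e^{-q/(2T)}MA\big\}.
$$
Since $M\le e^{q/(4T)}$, this proves (15).

By (13), the right sides of (15) sum over $k$ to at most $60A$. With $\varphi_k=\varphi[\xi_k]$, the certificate (9) now yields
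$$
\sum_{k=1}^r\bar\ell_k(\varphi_k^2)\le\varepsilon.\tag{16}
$$

*Step 6: Assembling the approximation.* Define
$$
\psi_{r+1}=\theta^\gamma,\qquad\psi_k=(1-G_k)\varphi_k+G_k\psi_{k+1}.
$$
Then
$$
\theta^\gamma-\psi_1=\sum_{k=1}^rG_1\cdots G_{k-1}(1-G_k)(\theta^\gamma-\varphi_k).
$$
The exponents on the right have deviations in $J$. Their heights are nonnegative because $X_k$ divides $1-G_k$. Thus $\theta^\gamma-\psi_1\in\mathcal P(\Gamma^J)$, and it remains to bound $\ell(\psi_1^2)$.

Put $f_k=X^M(1-X)^M(\varphi_k-\psi_{k+1})$. Expansion gives the identity
$$
\psi_k^2=\bar G\varphi_k^2+G\psi_{k+1}^2+f_k^2-G\bar G(\varphi_k-\psi_{k+1})^2-X^{2M}\varphi_k^2.
$$
Consequently,
$$
\ell_k(\psi_k^2)\le\bar\ell_k(\varphi_k^2)+\ell_{k+1}(\psi_{k+1}^2)+\ell_k(f_k^2).\tag{17}
$$

Let $|f|_k$ be the sum of the absolute values of the coefficients of $f$ in the variables $\xi_k$. This norm is submultiplicative, and $|\varphi_j|_k\le C$ and $|G_j|_k\le e^{Cq_jM_j}$ for $j\ge k$. By (10),
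$$
|f_k|_k\le(5/16)^{M_k}\exp(Cq_k^{1/4}).
$$
All exponents of $f_k$ satisfy the conditions of (14). The Cauchy–Schwarz inequality and $M_k\ge q_k$ give
$$
\ell_k(f_k^2)\le A|f_k|_k^2\le e^{-q_k}.
$$
These terms sum to at most $\varepsilon$. Finally, (12) and (14) give
$$
\ell_{r+1}(\theta^{2\gamma})\le a^{-2h'}\ell_{r+1}(\theta^{2\gamma'})\le a^{-2h'}Ae^{-2\kappa h'}\le\varepsilon.
$$
Summing (17) and using (16), we obtain $\ell(\psi_1^2)\le3\varepsilon$. ■

We now turn density into exact certificates. The argument follows the operator proof of Putinar's theorem [4]. Lemma 3 plays the role that flatness plays for finite monomial sets in [17].

**Proposition 1:** Let $V\supseteq\Gamma$ be an arborescence. Every symmetric polynomial matrix $F$ that has support in $V$ and is positive definite on $\Theta$ belongs to $\mathcal Q(V)$.

*Proof:* We first show that $I$ is an order unit for $\mathcal Q(V)$ in the space of symmetric matrices with exponents in $\tilde V+\tilde V$. The identity
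$$
(b_i-a_i)(b_i^2-\theta_i^2)=2b_ig_i+(a_i+b_i)(b_i-\theta_i)^2
$$
and induction along $V$ give $(1-\theta^{2\alpha})I\in\mathcal Q(V)$ for $\alpha\in\tilde V$. For a symmetric constant matrix $Y$ with $Y^2\preceq I$, we also have
$$
(\theta^{2\alpha}+\theta^{2\alpha'})I-2\theta^{\alpha+\alpha'}Y=(\theta^\alpha I-\theta^{\alpha'}Y)^2+\theta^{2\alpha'}(I-Y^2).
$$
Hence $I-\theta^{\alpha+\alpha'}Y\in\mathcal Q(V)$ for $\alpha,\alpha'\in\tilde V$, as required.

Suppose that $F\notin\mathcal Q(V)$. By Hahn–Banach separation for a cone with an order unit, there is a linear functional $L$ that is nonnegative on $\mathcal Q(V)$ and satisfies $L(I)=1$ and $L(F)\le0$.

Let $H$ be the Hilbert space obtained from $\mathcal P(\tilde V)^m$ with the semi-inner product $\langle f,f'\rangle=\frac12L(ff'^{\mathrm T}+f'f^{\mathrm T})$. Let $H_\Gamma\subseteq H_V$ be the closures of $\mathcal P(\Gamma)^m$ and $\mathcal P(V)^m$. For $f\in\mathcal P(V)^m$, the inequality $L(g_iff^{\mathrm T})\ge0$ reads
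$$
\big\|\big(\theta_i-\tfrac{a_i+b_i}2\big)f\big\|_H\le\tfrac{b_i-a_i}2\|f\|_H.\tag{18}
$$
Thus $a_i\|f\|_H\le\|\theta_if\|_H\le b_i\|f\|_H$, and multiplication by $\theta_i$ extends to a bounded map $Z_i:H_V\to H$.

Let $u_1,\dots,u_m$ be the unit vectors of $\mathbb R^m$. Each functional $f\mapsto L(fu_ju_j^{\mathrm T})$, extended linearly to Laurent polynomials in any way, satisfies the hypotheses of Lemma 3 with $a=\min_ia_i$. Therefore $\mathcal P(\Gamma^J)^m$ is dense in $H_\Gamma$ for every nonempty open $J\subseteq\mathcal O$.

For each $i$, the path has a step in direction $e_i$. So some such $J$ satisfies $J+\delta(e_i)\subseteq\mathcal O$, and then $\Gamma^J+e_i\subseteq\Gamma$. It follows that $Z_iH_\Gamma\subseteq H_\Gamma$.

The restrictions of the $Z_i$ to $H_\Gamma$ are self-adjoint, and their spectra lie in $[a_i,b_i]$ by (18). They commute, because $\langle\theta_if,\theta_jf'\rangle=\langle\theta_jf,\theta_if'\rangle$. Induction along $V$ gives $\theta^\alpha u_j=Z^\alpha u_j\in H_\Gamma$ for all $\alpha\in V$. In particular,
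$$
H_V=H_\Gamma.\tag{19}
$$

Choose $\epsilon>0$ and a continuous matrix function $Y$ with $F-\epsilon I=Y^{\mathrm T}Y$ on $\Theta$. The functional calculus for commuting self-adjoint operators gives
$$
L(F)=\sum_{j,k}\langle F_{jk}(Z)u_j,u_k\rangle=\epsilon+\sum_l\Big\|\sum_jY_{lj}(Z)u_j\Big\|_H^2>0,
$$
a contradiction. ■

### D. Proof of nonconvergence and of the main theorem

The converse rests on a coefficient bound of the kind that Clarkson and Erdős [15] proved in one variable. Its proof shrinks the domain by a summable amount at each scale, as is customary in small-divisor theory [13].

**Proposition 2:** Let $\Lambda$ be as in Theorem 2, and let $U$ be a compact neighborhood of a point $\theta^0\in(0,\infty)^p$. There is $C$ such that every $f=\sum_\alpha f_\alpha\theta^\alpha\in\mathcal P(\Lambda)$ satisfies
$$
|f_\alpha|\,(\theta^0)^\alpha\le C\max_U|f|,\quad\forall\alpha\in\Lambda.
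$$

*Proof:* We use logarithmic coordinates, so that $f(s)=\sum_\alpha f_\alpha e^{\alpha\cdot s}$. Constants $C$ are independent of $f$, $\alpha$ and $R$, where $R\ge4$ ranges over powers of two. Let $\Lambda_R$ be the part of $\Lambda$ of height at most $R$, so that $|\Lambda_R|\le CR$. Put $\nu=1/(2p-2)$.

*Step 1: Isolating one term.* Let $f\in\mathcal P(\Lambda_R)$ and fix $\alpha\in\Lambda_R$. For $\alpha'\in\Lambda_R$ and $y\in\mathbb R^p$ with $(\alpha'-\alpha)\cdot y\ne0$, consider the operator
$$
f(s)\ \longmapsto\ \frac{e^{-\alpha\cdot y}f(s+y)-e^{(\alpha'-\alpha)\cdot y}f(s)}{1-e^{(\alpha'-\alpha)\cdot y}}.
$$
It multiplies each exponential by a scalar. It fixes $e^{\alpha\cdot s}$ and annihilates $e^{\alpha''\cdot s}$ whenever $(\alpha''-\alpha')\cdot y=0$. If $|\alpha\cdot y|,|\alpha'\cdot y|\le1$, the absolute values of its two coefficients sum to at most $C/|(\alpha'-\alpha)\cdot y|$.

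Take one of the tubes, of width $W$. For its direction, put $\beta=\beta(\sqrt R)$, $q=q(\sqrt R)$ and $Q=\Psi(\sqrt R)$. Cover its points of height at most $R$ by lines parallel to $\beta$. Each line contains more than $\min\{Q,R/q\}$ lattice points with $0\le\tau\le2R$ and $\|\delta\|\le W+1$. There are $O(R)$ such points in all. By (4), the number of lines is at most $CR^{1-\nu}$.

Suppose that a line $\alpha'+\mathbb R\beta$ misses $\alpha$. For some $i,j$, the vector $y=R^{-2}(\beta_je_i-\beta_ie_j)$ satisfies $|(\alpha'-\alpha)\cdot y|\ge R^{-2}$ and $\|y\|\le2R^{-3/2}$. The corresponding operator removes the whole line, at the cost of a factor $CR^2$.

On the line through $\alpha$, the other points of $\Lambda_R$ have the form $\alpha+j\beta$ with integers $0<|j|\le R/q$. We remove them one at a time with $y=\mathbf 1/R$. The total displacement is at most $2/q$, and the total factor is at most
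$$
\prod_{0<|j|\le R/q}\frac{CR}{q|j|}\le e^{C'R/q},
$$
by the inequality $n!\ge(n/e)^n$.

After this is done for every tube, only the term $f_\alpha e^{\alpha\cdot s}$ remains. Hence
$$
|f_\alpha|e^{\alpha\cdot s}\le e^{R\epsilon_R}\max_{\|s'-s\|\le\epsilon_R}|f(s')|,
\qquad
\epsilon_R=C\Big(R^{-\nu}\log R+\sum_{\text{tubes}}\frac1{q(\sqrt R)}\Big),\tag{20}
$$
where we take $C\ge1$.

*Step 2: Summability.* Fix a tube. If $q(2^{k/2})\le2^j$, then $\Psi(2^j)\ge\Psi(2^{k/2})\ge2^{k\nu}/p$. This happens for at most $C(1+\log\Psi(2^j))$ values of $k$. Therefore
$$
\sum_k\frac1{q(2^{k/2})}\le C\sum_j2^{-j}\big(1+\log\Psi(2^j)\big)<\infty,
$$
and $\sum_R\epsilon_R<\infty$.

*Step 3: Removing one dyadic block at a time.* Write $\|f\|_\rho=\max_{\|s-\log\theta^0\|\le\rho}|f(s)|$. Fix $\rho_0>0$ such that the corresponding cube lies in $U$. Choose $R_0$ with $5\sum_{R>R_0}\epsilon_R\le\rho_0/2$.

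For $f\in\mathcal P(\Lambda)$, let $f^{[R]}$ be its truncation to heights at most $R$. Apply (20) to $f^{[R]}$ at the point $s+4\epsilon_R\mathbf 1$. For $R/2<\tau(\alpha)\le R$ and $\rho>5\epsilon_R$, we get
$$
\|f_\alpha e^{\alpha\cdot s}\|_{\rho-5\epsilon_R}\le e^{-R\epsilon_R}\|f^{[R]}\|_\rho.\tag{21}
$$
Since $R\epsilon_R\ge\sqrt R$, it follows that
$$
\|f^{[R/2]}\|_{\rho-5\epsilon_R}\le\big(1+CRe^{-\sqrt R}\big)\|f^{[R]}\|_\rho.
$$
Start with $R\ge\deg f$ and $\rho=\rho_0$, and iterate down to $R_0$. The product of the factors is bounded, and the radius stays at least $\rho_0/2$. Thus (21) proves the claim for $\tau(\alpha)>R_0$.

We also obtain $\|f^{[R_0]}\|_{\rho_0/2}\le C\|f\|_{\rho_0}$. Equivalence of norms on the finite-dimensional space $\mathcal P(\Lambda_{R_0})$ bounds the remaining coefficients. ■

*Proof of Theorem 2.* Suppose that the claim is false. Then there are feasible values $x_n\to0$ for (6), with certificates (2) whose terms $S_i^{(n)}$ are sums of squares of elements of $\mathcal P(\Lambda')$. Here $\Lambda'$ is obtained by widening each tube by one.

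Take a point $\theta^0$ with a compact neighborhood $U$ in the interior of $\Theta$. Each $g_i$ is bounded away from zero on $U$, so the $S_i^{(n)}$ are uniformly bounded there.

Write $S_i^{(n)}=\mathbf f^{\mathrm T}\mathbf f$ with $\mathbf f=\sum_\alpha\mathbf f_\alpha\theta^\alpha$. Apply Proposition 2 to $v^{\mathrm T}\mathbf f$ for all Euclidean unit vectors $v$. It shows that $\mathbf f_\alpha$ has Euclidean norm at most $C(\theta^0)^{-\alpha}$, uniformly in $n$. The coefficient of $\theta^\gamma$ in $S_i^{(n)}$ is therefore bounded in absolute value by $C^2(\theta^0)^{-\gamma}\prod_j(\gamma_j+1)$.

Along a subsequence, the $S_i^{(n)}$ converge locally uniformly on the polydisc $\{|\theta_j|<\theta_j^0\}$. The limits $S_i$ are analytic and are nonnegative at real points. The polydisc contains the corner $\theta^*=(a_1,\dots,a_p)$, and near this corner
$$
(\theta_1-a_1)(\theta_2-a_2)=S_0+\sum_ig_iS_i.
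$$

A known local obstruction now applies; compare [18]. Evaluation at $\theta^*$ gives $S_0(\theta^*)=0$, and hence $\nabla S_0(\theta^*)=0$. Comparing gradients gives $S_i(\theta^*)=0$, and hence $\nabla S_i(\theta^*)=0$, for $i\ge1$. Each $g_iS_i$ thus vanishes to third order. The Hessian of $S_0$ at its local minimum $\theta^*$ then equals the indefinite Hessian of the left side, which is impossible. ■

*Proof of Theorem 1.* Assume (a). By Proposition 1, every strictly feasible $x$ satisfies $F(x,\cdot)\in\mathcal Q(V_S\cup\Gamma)$. A certificate uses finitely many monomials, so $x$ is feasible for $P(V_N)$ for all large $N$. By convexity, the strictly feasible points are dense in the feasible set of (1). This proves (b).

For (c), suppose that a nonzero signed measure $\nu$ on $\Theta$ annihilates $\mathcal P(\Gamma)$. The derivation of (19) used only that $L$ is normalized and nonnegative on $\mathcal Q(V)$. Apply it with $m=1$, $V=\mathbb Z_+^p$, and $L$ given by the normalized measure $|\nu|$. It shows that every polynomial is an $L^2(|\nu|)$ limit of elements of $\mathcal P(\Gamma)$. So $\nu$ annihilates all polynomials, a contradiction.

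Now assume that $B(\omega)<\infty$. The set $V_S\cup\Gamma$ lies in a tube and problem (6) is strictly feasible, so Theorem 2 shows that (b) fails. Finally, take $\alpha\in\mathbb Z_+^p\setminus\Gamma$ and a tube containing $\Gamma\cup\{\alpha\}$. Proposition 2 bounds $\max_\Theta|\theta^\alpha-f|$ away from zero over all $f\in\mathcal P(\Gamma)$. Hence (c) fails. ■

## IV. Examples

*Example 1 (a convergent path in every dimension).* Let $t_1=2$ and $t_{k+1}=2^{t_k}$. Put
$$
w_i=\sum_{k\equiv i\ (\mathrm{mod}\ p)}\frac1{t_k},\qquad\omega=\frac{w}{\tau(w)}.
$$
A nontrivial integer relation among the $w_i$ would read $\sum_kn_k/t_k=0$, with a nonzero periodic integer sequence $(n_k)$. For large $k$ with $n_{k+1}\ne0$, the number $t_k\sum_{l>k}n_l/t_l$ would be a nonzero integer of absolute value less than one. So $\omega$ is totally irrational.

Truncate the series after index $k$ and multiply by $t_k$. The result is a lattice vector of height between $1$ and $t_k$, whose deviation has norm at most $2t_k2^{-t_k}$. Hence $t_k^{-1}\log\Psi(t_k)\ge\log2-o(1)$. Since $t_k$ is a power of two, $B(\omega)=\infty$. This one path gives convergence for all strictly feasible problems (1), on all boxes satisfying Assumption 1.

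*Example 2 (a path that fails).* Let $p=2$, $\omega_1=(\sqrt5-1)/2$ and $\Theta=[1,2]^2$. The denominators $q_n$ are Fibonacci numbers, so $B(\omega)<\infty$. For every tube around this direction, there is $\varepsilon>0$ such that the positive polynomial $\varepsilon+(\theta_1-1)(\theta_2-1)$ has no certificate from an arborescence in that tube, at any degree.

Both kinds of direction are dense, and each finite segment $\Gamma_N$ is locally constant in the totally irrational direction $\omega$. Consequently, no finite number of levels $P(V_N)$ determines which case occurs.

## V. Conclusion

For strictly feasible robust SDPs on a box in the open positive orthant, division of the region can be replaced by the growth of a single branch of the Steiner arborescence. A branch along a totally irrational ray works exactly when its Brjuno series diverges. The result identifies which monomials suffice for a certificate, but it does not show that they reach a given accuracy at lower cost than dense bases or region division. Error bounds in terms of $\Psi$, and a criterion for paths that do not follow a ray, remain open.
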